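\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Pre}{\mathrm{Pre}}

\title{\LARGE \bf The Exchange Rate Between Horizon and Model Error\\
in Robust MPC for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the terminal set and the horizon of a robust Model Predictive Controller (MPC) are worth, measured in units of model error. We first study the net-additive MPC of Bujarbaruah et al.\ with convex, compact and origin-symmetric constraint and terminal sets. A state that is feasible at horizon $N\geq2$ is feasible at any other horizon $N'$ once the bound on the state matrix error is lowered by $1/\min\{N',N-1\}$. We find the optimal loss for every $N'<N$, and the optimal loss valid for all $N'>N$. Raising the error bound by $1/N$ makes the terminal set unnecessary: one feasible plan then yields a dynamic controller that is safe forever and input to state stable with respect to the additive disturbance alone. We next study exact propagation of time-varying uncertainty, without symmetry. Suppose that a ball of radius $\rho$ about the origin can be kept for $L$ steps within convex constraints of radius $r$, against an extra state matrix error of norm $\delta$. If $(1+\delta)^L\geq 2r/\rho-1$, then every state that is safe for $L$ steps with the extra error is safe forever without it. As $L\to\infty$, the smallest $\delta$ that works for all systems is $(1+o(1))\ln(r/\rho)/L$. None of these bounds depends on the system matrices or the dimension.
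\end{abstract}

\section{Introduction}
A robust Model Predictive Controller (MPC) certifies constraint satisfaction over a finite horizon, and relies on an invariant terminal set for the time beyond it. If the only uncertainty is an additive disturbance, one uncertainty model serves both purposes \cite{chisci,langson,goulart}.

If the system matrices are uncertain too, the two models may differ. Bujarbaruah, Rosolia, St\"urz and Borrelli \cite{simple} predict with a single ``net-additive'' disturbance that bounds all the uncertainty, but compute the terminal set from the exact description. This set need not be invariant for the prediction model. The feasible sets of different horizons are therefore not nested in general, and the controller solves one problem per horizon. In \cite{simple}, the favorable comparison with \cite{dean} is attributed to this terminal set and this adaptive horizon. The same mismatch of models arises with the finer tightenings of \cite{novel,chen}. The work \cite{sieber} avoids it by designing the terminal set for the prediction model. To our knowledge, nobody has asked how much the two ingredients of \cite{simple} can gain.

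Known links between finite and infinite horizons depend on the system at hand. The set recursions in \cite{blanchini,rungger} add a margin and run until a set inclusion test succeeds. An a priori iteration count is given in \cite{darup} for controllable systems without uncertainty. For additive disturbances, \cite{liu} proves exponential convergence of backward reachable sets in Hausdorff distance, under an interior condition and with system-dependent constants. Nominal MPC without terminal constraints is treated in \cite{boccia} under a controllability condition on the cost.

We show that this dependence on the system disappears when the loss is measured as an error in the state matrix. For convex, compact constraints, we obtain the following.
\begin{itemize}
\item We convert any net-additive plan of length $N\geq2$ into an affine plan of any other length, with the same initial state and terminal set, at an explicitly reduced uncertainty level. For symmetric sets the reduction is optimal for each shorter length, and optimal among those valid for all longer lengths (Theorem~\ref{thm:exchange}).

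\item We turn one net-additive plan with no terminal constraint into a roll-out policy that is safe at all times. For symmetric sets this costs at most $1/N$ of model error, and the closed loop is input to state stable (ISS) with respect to the additive disturbance (Theorem~\ref{thm:rollout}). No robustly stabilizing gain has to be supplied.

\item For arbitrary policies and exact propagation of time-varying uncertainty, we prove a conversion that costs $(1+o(1))\ln(r/\rho)/L$ of model error at horizon $L$. Here $r$ is the radius of the state constraints, and the feasible sets must contain the ball of radius $\rho$ about the origin. The leading constant is optimal (Theorem~\ref{thm:exact}).
\end{itemize}

Two of our tools are classical. Convex combinations of feasible trajectories underlie interpolation-based MPC \cite{bacic}. Treating the residue of a finite response as a new disturbance appears in optimized invariance \cite{rakovic} and in System Level Synthesis \cite{dean}, where the residue is constrained to be small. Our plans satisfy no such constraint. We make the residue small by scheduling restarts of several copies of the plan.

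\subsection*{Notation}
We fix arbitrary norms on the state and input spaces and use the induced matrix norms. The closed unit ball of the state space is $\B$, and $\oplus$ is the Minkowski sum. A set $\Ss$ is symmetric if $\Ss=-\Ss$.

\section{Problem Formulation}\label{sec:prob}
The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=(\bar A+\Delta_A)x_t+(\bar B+\Delta_B)u_t+w_t,
\end{equation}
with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. The unknowns $\Delta_A$, $\Delta_B$ and $w_t$ lie in nonempty compact sets $\mathcal P_A$, $\mathcal P_B$ and $\W$. All three may vary with time, so our safety guarantees cover constant matrices as well. The constraints are $x_t\in\X$ and $u_t\in\U$, and $\T\subseteq\X$ is a terminal set. Throughout, $\X$, $\U$ and $\T$ are nonempty, convex and compact. We do not assume that $\T$ is invariant.

Let $\epsilon_A$, $\epsilon_B$, $w_{\max}$, $r$ and $r_u$ be the largest norms in $\mathcal P_A$, $\mathcal P_B$, $\W$, $\X$ and $\U$. While the constraints hold, \eqref{eq:plant} obeys the net-additive model
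\begin{equation}\label{eq:net}
x_{t+1}=\bar Ax_t+\bar Bu_t+\tilde w_t,
\end{equation}
where $\tilde w_t=\Delta_Ax_t+\Delta_Bu_t+w_t$ has norm at most
\begin{equation}\label{eq:gamma}
\gamma=\epsilon_A r+\epsilon_B r_u+w_{\max}.
\end{equation}
Thus a change of $r/N$ in $\gamma$ is a change of $1/N$ in $\epsilon_A$.

\begin{definition}[Plan]
An $N$-step plan from $x$ at level $g\geq0$ is an affine policy \cite{goulart}
\begin{equation}\label{eq:policy}
u_k=\bar u_k+\sum_{l<k}M_{k,l}\tilde w_l,\qquad 0\leq k<N,
\end{equation}
under which \eqref{eq:net} with $x_0=x$ satisfies $x_k\in\X$ and $u_k\in\U$ for $k<N$, and $x_N\in\T$, for all $\tilde w_0,\dots,\tilde w_{N-1}\in g\B$. The set of states that admit such a plan is $\F_N(g)$.
\end{definition}

Bounding each $\tilde w_k$ separately is the stacked bound of \cite{simple} in the maximum norm. In \cite{simple}, $\T$ is the maximal robust positively invariant set of \eqref{eq:plant} under a gain $K$. With maximal horizon $N$, that controller is feasible on
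\begin{equation}\label{eq:region}
\mathcal R_N=\mathcal E\cup\F_2(\gamma)\cup\dots\cup\F_N(\gamma),
\end{equation}
where $\mathcal E$ is the set from which \eqref{eq:plant} can be steered robustly into $\T$ in one admissible step. We ask:
\begin{enumerate}[(A)]
\item How much model error separates one horizon in \eqref{eq:region} from another?
\item How much model error does it cost to have no terminal set at all?
\item Do such bounds survive when the net-additive model is replaced by a less conservative one?
\end{enumerate}
Some statements use the following assumption.

\begin{assumption}\label{as:sym}
The sets $\X$, $\U$ and $\T$ are symmetric.
\end{assumption}

The terminal set of \cite{simple} is symmetric whenever $\X$, $\U$ and $\W$ are.
\vspace{3pt}

\noindent\textbf{Approach Insight}: We write the state as the mean of $L$ copies, each following a plan, and restart one copy per step. A restart moves the mean by $O(r/L)$. The copies absorb this move as part of their disturbance, and \eqref{eq:gamma} prices it at $O(1/L)$ of model error. For Question (C), a model error $\delta$ provides only the margin $\delta\|x\|$, so the copies will need weights that react to their states.

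\section{Staggered Roll-Out Design}\label{sec:design}
Fix an $N$-step plan $\Pi$ from $x_0$ at level $g$, with $N\geq2$. Define
\begin{equation}\label{eq:h}
h(g)=\begin{cases} r-g, & \text{under Assumption~\ref{as:sym}},\\
\operatorname{diam}\X-2g, & \text{otherwise}.\end{cases}
\end{equation}
Since $\X$ contains a translate of $g\B$, we have $h(g)\geq0$.

\subsection{Reference Plan}
Under Assumption~\ref{as:sym}, let $\Pi^0$ start at the origin, with the gains $M_{k,l}$ of $\Pi$ and with $\bar u_k=0$. Its states are $\frac12(x_k(\tilde{\mathbf w})-x_k(-\tilde{\mathbf w}))$, where $x_k(\tilde{\mathbf w})$ are the states of $\Pi$ under the sequence $\tilde{\mathbf w}$. The same holds for its inputs. Hence $\Pi^0$ is a plan at level $g$. Without Assumption~\ref{as:sym}, let $\Pi^0=\Pi$. In both cases $c_1,\dots,c_N$ denote the states of $\Pi^0$ for zero disturbance.

\subsection{Copies}
A \emph{copy at stage $k$} consists of one of the two plans and a history of $k$ disturbances in $g\B$. These determine its state $z\in\X$, with $z\in\T$ if $k=N$. If $k<N$, they also determine its input $v\in\U$ and its prediction $p=\bar Az+\bar Bv$.

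The next disturbance is free, so $p+g\B\subseteq\X$. Likewise $c_j+g\B\subseteq\X$, and $c_j=0$ under Assumption~\ref{as:sym}. Therefore
\begin{equation}\label{eq:jump}
\|p-c_j\|\leq h(g),\qquad j=1,\dots,N.
\end{equation}

\subsection{Restart Policy}
Choose $L\in\{1,\dots,N-1\}$ and entry stages $j_1,j_2,\ldots\in\{1,\dots,N\}$. Start $L$ copies at stage $0$ of $\Pi$. At time $t$, let $z^i_t$, $v^i_t$ and $p^i_t$ belong to copy $i\in\{1,\dots,L\}$, and apply
\begin{equation}\label{eq:input}
u_t=\frac1L\sum_{i=1}^Lv_t^i.
\end{equation}
After measuring $x_{t+1}$, recover $\tilde w_t$ from \eqref{eq:net}. For the index $i^\star\equiv t+1 \pmod L$, form the virtual disturbance
\begin{equation}\label{eq:virtual}
\xi_t=\tilde w_t+\frac1L\big(p_t^{i^\star}-c_{j_{t+1}}\big).
\end{equation}
Copy $i^\star$ is \emph{restarted} at time $t+1$: it moves to stage $j_{t+1}$ of $\Pi^0$, with history $(0,\dots,0,\xi_t)$. Every other copy appends $\xi_t$ to its history.

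\begin{lemma}\label{lem:mean}
Suppose that at time $t$ all copies are at stages below $N$ and $x_t$ is the mean of their states. Then $x_t\in\X$ and $u_t\in\U$. If also $\|\tilde w_t\|\leq g-h(g)/L$, then $\xi_t\in g\B$, and $x_{t+1}$ is the mean of the new states.
\end{lemma}
\begin{proof}
The first claim is convexity, and the second follows from \eqref{eq:jump}. The new states are $c_{j_{t+1}}+\xi_t$ for copy $i^\star$ and $p^i_t+\xi_t$ for the others. By \eqref{eq:virtual}, their mean is $\frac1L\sum_ip_t^i+\tilde w_t=x_{t+1}$.
\end{proof}

\section{Feasibility and Stability}\label{sec:main}
The three subsections answer Questions (A), (B) and (C).

\subsection{Feasibility Across Horizons}
\begin{theorem}\label{thm:exchange}
Let $N\geq2$, $N'\geq1$ and $g\geq 0$, and suppose that
\begin{equation}\label{eq:rate}
g'=g-\frac{h(g)}{\min\{N',N-1\}}\geq0 .
\end{equation}
Then $\F_N(g)\subseteq\F_{N'}(g')$.

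Over systems satisfying Assumption~\ref{as:sym}, with $g<r$ and $g'>0$, the level $g'$ is optimal in the following sense. If $N'<N$, it cannot be increased. If $N'\geq N$, it cannot be replaced by a larger level independent of $N'$.
\end{theorem}
\begin{proof}
The inclusion is proved in the Appendix, and optimality in Sections~\ref{ex:short} and~\ref{ex:long}.
\end{proof}

The theorem limits what long horizons can add to \eqref{eq:region}.

\begin{corollary}\label{cor:all}
Let Assumption~\ref{as:sym} hold and $N\geq2$. Replace $\mathcal P_A$ by a nonempty compact subset whose matrices have norm at most $\epsilon_A-1/N$, keep $\T$, and call the resulting region $\mathcal R'_N$. Then $\mathcal R_n\subseteq\mathcal R_N'$ for every $n$.
\end{corollary}
\begin{proof}
The sets in \eqref{eq:region} can only grow, and the new level is at most $\gamma-r/N$. For horizons above $N$, apply Theorem~\ref{thm:exchange} with target length $N$.
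\end{proof}

\subsection{Stability Without a Terminal Set}
\begin{theorem}\label{thm:rollout}
Let $\T=\X$, $N\geq2$ and $x_0\in\F_N(g)$, where
\begin{equation}\label{eq:level}
g-h(g)/(N-1)\geq\gamma .
\end{equation}
Apply \eqref{eq:input}--\eqref{eq:virtual} to \eqref{eq:plant}, with $L=N-1$ and all $j_t=1$.
\begin{enumerate}[(i)]
\item The constraints hold for all $t\geq0$.
\item Let Assumption~\ref{as:sym} hold and $w_{\max}>0$. If $\|x_0\|\leq g$, start the copies instead at stage $1$ of $\Pi^0$ with history $(x_0)$. Then (i) remains true and, with $q=1-w_{\max}/g\in[0,1)$,
\begin{equation}\label{eq:iss}
\|x_t\|\leq\frac rg\,q^{\lfloor t/L\rfloor}\|x_0\|+\frac r{w_{\max}}\max_{s<t}\|w_s\| .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Given in the Appendix.
\end{proof}

Under Assumption~\ref{as:sym}, condition \eqref{eq:level} reads $g\geq\gamma+(r-\gamma)/N$. It therefore suffices to plan with $\epsilon_A+1/N$ in place of $\epsilon_A$.

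\begin{remark}
The ISS estimates of \cite{simple,novel} are in terms of $\tilde w_t$, which contains the state. Estimate \eqref{eq:iss} involves $w_t$ only, so the uncertain plant converges to the origin when $w_t\equiv0$.
\end{remark}

A design whose terminal set is invariant for \eqref{eq:net} requires that \eqref{eq:net} can be kept within the constraints forever from some state. Let $\gamma_\infty$ be the supremum of the levels at which this is possible. The exact terminal set lets \cite{simple} operate above $\gamma_\infty$, but only with short horizons.

\begin{corollary}\label{cor:life}
Let Assumption~\ref{as:sym} hold, $N\geq2$ and $\F_N(\gamma)\neq\emptyset$. Then
\begin{equation}\label{eq:life}
(N-1)(\gamma-\gamma_\infty)\leq r-\gamma .
\end{equation}
\end{corollary}
\begin{proof}
Let $g'=\gamma-(r-\gamma)/(N-1)$. By symmetry the origin is an admissible equilibrium, so $\gamma_\infty\geq0$ and we may assume $g'>0$. With $L=N-1$ and $j_t\equiv1$, no copy reaches stage $N$. Lemma~\ref{lem:mean} then keeps \eqref{eq:net} safe forever at level $g'$. Hence $\gamma_\infty\geq g'$.
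\end{proof}

The corollary places no restriction on the exact one-step set $\mathcal E$.

\subsection{Feasibility Under Exact Uncertainty Propagation}
We now drop the net-additive bound and the affine policies. For $\delta\geq0$, let $\Pre_\delta(\Ss)$ be the set of $x\in\X$ for which some $u\in\U$ satisfies
\begin{equation}\label{eq:pre}
(\bar A+\Delta_A)x+(\bar B+\Delta_B)u+w+\delta\|x\|\B\subseteq\Ss
\end{equation}
for all $\Delta_A\in\mathcal P_A$, $\Delta_B\in\mathcal P_B$ and $w\in\W$. Since $\delta\|x\|\B=\{Ex:\|E\|\leq\delta\}$, this amounts to enlarging $\mathcal P_A$ to $\mathcal P_A\oplus\{E:\|E\|\leq\delta\}$.

\begin{definition}[Controllable Sets With Margin]
Set $\Cs^\delta_0(\Ss)=\Ss$ and $\Cs^\delta_{k+1}(\Ss)=\Pre_\delta(\Cs^\delta_k(\Ss))$. The maximal robust control invariant set $\Cs_\infty$ of \eqref{eq:plant} is the union of all sets $\Ss$ with $\Ss\subseteq\Pre_0(\Ss)$.
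\end{definition}

The map $\Pre_\delta$ is monotone and preserves convexity. The set $\Cs^\delta_k(\X)$ consists of the states that are safe for $k$ steps under the enlarged uncertainty, and it decreases with $k$. Put
\[
c_\delta=(1+\delta)\,\delta^{-\delta/(1+\delta)} .
\]
Then $\ln c_\delta$ is the binary entropy of $\delta/(1+\delta)$. So $1<c_\delta\leq2$, and $c_\delta\to1$ as $\delta\to0$.

\begin{theorem}\label{thm:exact}
Let $\delta>0$, $0<\rho<r$ and $\kappa=r/\rho$, and let the integer $L$ satisfy
\begin{equation}\label{eq:log}
(1+\delta)^L\geq1+c_\delta(\kappa-1).
\end{equation}
\begin{enumerate}[(i)]
\item If $\rho\B\subseteq\Cs_L^\delta(\X)$, then $\Cs_L^\delta(\X)\subseteq\Cs_\infty$.
\item If $\rho\B\subseteq\Cs_k^\delta(\T)$ for $k=0,\dots,L$, then $\Cs_L^\delta(\X)\subseteq\Cs^0_{N'}(\T)$ for every $N'\geq L$.
\end{enumerate}
If instead $(1+\delta)^L<\kappa$, then (i) fails for a scalar system.
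\end{theorem}
\begin{proof}
Parts (i) and (ii) are proved in the Appendix, and the last claim in Section~\ref{ex:exact}.
\end{proof}

Part (ii) is the analogue of Theorem~\ref{thm:exchange}, because $\Cs^\delta_N(\T)\subseteq\Cs_L^\delta(\X)$ for $N\geq L$. Its hypothesis holds whenever $\rho\B\subseteq\T\subseteq\Pre_\delta(\T)$. In that case, any state that merely survives $L$ steps with the margin can be steered into $\T$ in $L$ steps without it.

Let $\delta^\star(L,\kappa)$ be the infimum of the margins for which (i) holds for all systems. The last claim gives $\delta^\star\geq\kappa^{1/L}-1$. For any $\varepsilon>0$, the margin $(\ln\kappa+\varepsilon)/L$ satisfies \eqref{eq:log} when $L$ is large. Hence
\begin{equation}\label{eq:asym}
\lim_{L\to\infty}L\,\delta^\star(L,\kappa)=\ln\kappa .
\end{equation}
For symmetric data, $\rho$ can be read off the disturbance set.

\begin{corollary}\label{cor:any}
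Let $\X$, $\U$ and $\W$ be symmetric, let $\rho\B\subseteq\W$ with $0<\rho<r$, and let \eqref{eq:log} hold. Then $\Cs^\delta_{L+1}(\X)\subseteq\Cs_\infty$.
\end{corollary}
\begin{proof}
If $\Cs^\delta_{L+1}(\X)\neq\emptyset$, then $\Cs^\delta_L(\X)$ contains a translate of $\rho\B$. Being convex and symmetric, it contains $\rho\B$. Apply Theorem~\ref{thm:exact}(i).
\end{proof}

\begin{remark}
Corollary~\ref{cor:any} applies to any robust MPC whose predictions are valid for time-varying matrices, such as \cite{chen,sieber}. Pose its problem for the enlarged uncertainty, with horizon $L+1$ and only $x_{L+1}\in\X$ at the end. Every feasible state then lies in $\Cs_\infty$. This certifies the state. We do not claim that re-solving that problem is recursively feasible.
\end{remark}

\section{Extremal Examples}\label{sec:examples}
The examples are analytic and use the maximum norm. In the first two, $0<g<r$ and $g'>0$ is given by \eqref{eq:rate}.

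\subsection{Shortening the Horizon}\label{ex:short}
Let $N'<N$, and let the state space have basis $e_0,\dots,e_{N'+1}$. Let $S$ be the shift with $Se_j=e_{j+1}$ for $j\leq N'$ and $Se_{N'+1}=0$. Take $\bar A=S$, $\bar B=I$, $\X=r\B$, $\U=g\B$ and
\[
\T=\{x\in\X:\|Sx\|\leq g\}.
\]
For any uncertainty with $\gamma\leq g$, this is the terminal set of \cite{simple} for $K=-S$. Indeed, $\T$ is the set where $K$ is admissible, and the closed-loop successor is $\tilde w\in g\B\subseteq\T$.

From $x_0=re_0$, the inputs $u_0=-ge_1$ and $u_k=-S\tilde w_{k-1}$ give $x_k=(r-g)S^ke_0+\tilde w_{k-1}$ for $k\geq1$. This state lies in $\X$, and in $\T$ for $k>N'$. So $x_0\in\F_N(g)$.

At a level $g''$, let every entry of every disturbance equal $g''$. For any admissible inputs, coordinate $N'$ of $x_{N'}$ is at least $r+N'(g''-g)$. Thus $x_{N'}\in\T$ forces $g''\leq g-(r-g)/N'=g'$, even with nonlinear policies.

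\subsection{Comparison With Net-Additive Terminal Sets}\label{ex:long}
Let $\bar A=\bar B=1$, $\X=\T=[-r,r]$ and $\U=[-g',g']$, where $g'=g-(r-g)/(N-1)$. From the origin, $u_0=0$ and $u_k=-(g'/g)\tilde w_{k-1}$ give
\[
|x_k|\leq g+(k-1)(g-g')\leq r,\qquad 1\leq k\leq N .
\]
So $0\in\F_N(g)$. At any level $g''>g'$, a constant disturbance raises the state by at least $g''-g'$ per step. Hence $\F_{N'}(g'')=\emptyset$ for large $N'$, which completes the optimality claim of Theorem~\ref{thm:exchange}. With no matrix uncertainty and $w_{\max}=g''$, the example also shows that \eqref{eq:level} cannot be weakened under Assumption~\ref{as:sym}.

Now take $\mathcal P_A=[-(g-g')/r,\,0]$, $\mathcal P_B=\{0\}$ and $\W=[-g',g']$, so that $\gamma=g$. Under $K=-g'/r$, the closed-loop coefficient lies in $[0,1-g'/r]$. Thus $\X$ is the exact terminal set of \cite{simple}. Here $\gamma_\infty=g'<\gamma$, so no net-additive terminal set exists, and \eqref{eq:life} holds with equality.

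\subsection{Exact Propagation}\label{ex:exact}
Suppose $(1+\delta)^L<\kappa$. Take $x_{t+1}=x_t+u_t+w_t$ with $\X=[-r,r]$, $\W=[-\rho,\rho]$ and $\U=[-b,b]$, where $0<b<\rho$. The disturbance exceeds the input, so $\Cs_\infty=\emptyset$.

Let $u$ be the point of $\U$ nearest to $-x$. If $|x|\leq s$ and $s\geq\rho$, every successor in \eqref{eq:pre} has modulus at most $(1+\delta)s+\rho-b$. Starting in $\rho\B$, the state therefore stays within $(1+\delta)^L(\rho+L(\rho-b))$ for $L$ steps. This is below $r$ when $b$ is close to $\rho$. Then $\rho\B\subseteq\Cs^\delta_L(\X)$ and $0\in\Cs^\delta_{L+1}(\X)$. So the conclusions of Theorem~\ref{thm:exact}(i) and Corollary~\ref{cor:any} both fail. Table~\ref{tab:L} shows how close the two bounds are.

\begin{table}[h]
\caption{Range containing the smallest $L$ for which Theorem~\ref{thm:exact}(i) holds for all systems. The lower end comes from $(1+\delta)^L\geq\kappa$ and the upper end from \eqref{eq:log}.}
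\label{tab:L}
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Margin} & $\kappa=2$ & $\kappa=10$ & $\kappa=80$\\ \hline
$\delta=0.1$  & 8--9   & 25--28   & 46--50\\ \hline
$\delta=0.05$ & 15--17 & 48--51   & 90--94\\ \hline
$\delta=0.01$ & 70--73 & 232--237 & 441--446\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}
For linear systems with convex, compact constraints, horizon length and model error can be traded at a rate that does not depend on the system. In net-additive MPC with symmetric sets, all horizons beyond $N$ are worth at most $1/N$ of model error, and the same amount replaces the terminal set at horizon $N$. Under exact propagation of time-varying uncertainty, with a feasible ball of radius $\rho$ about the origin, the worst-case rate at horizon $L$ is asymptotically $\ln(r/\rho)/L$. We have not determined the best constant in \eqref{eq:log} for fixed $\delta$.

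\section*{Appendix}

\subsection{Proof of the Inclusion in Theorem~\ref{thm:exchange}}
Let $\Pi$ be a plan from $x_0\in\F_N(g)$. Run the restart policy on \eqref{eq:net}, with $\tilde w_t\in g'\B$ and
\[
L=\min\{N',N-1\},\qquad j_s=\max\{1,N-N'+s\}
\]
for $s=1,\dots,N'$. Note that $1\leq j_s\leq N$.

Consider a time $t\leq N'$. A copy that has not yet been restarted is at stage $t\leq L-1$. A copy last restarted at time $s$ has $t-s\leq L-1$ and is at stage
\begin{equation}\label{eq:stage}
j_s+t-s=\max\{1+t-s,\;N-N'+t\}.
\end{equation}
The first term in the maximum is at most $L\leq N-1$.

\noindent\textbf{Case 1: ($t<N'$)} All stages are below $N$. By induction with Lemma~\ref{lem:mean}, $x_t\in\X$, $u_t\in\U$, and $x_{t+1}$ is the mean of the copies.

\noindent\textbf{Case 2: ($t=N'$)} Every copy has been restarted, because $N'\geq L$. By \eqref{eq:stage}, each is at stage $N$, so its state lies in $\T$. By convexity, $x_{N'}\in\T$.

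The schedule does not depend on the disturbances. By induction, \eqref{eq:virtual} makes $\xi_t$ affine in $\tilde w_0,\dots,\tilde w_t$. Hence \eqref{eq:input} has the form \eqref{eq:policy}, and $x_0\in\F_{N'}(g')$.

\subsection{Proof of Theorem~\ref{thm:rollout}}
Each copy is restarted at stage $1$ every $L$ steps, for the first time no later than time $L$. With either initialization, no stage exceeds $L=N-1$. Whenever $x_t\in\X$ and $u_t\in\U$, we have $\|\tilde w_t\|\leq\gamma\leq g-h(g)/L$. Induction with Lemma~\ref{lem:mean} proves (i) for both initializations.

For (ii), note that $g\geq\gamma\geq w_{\max}$. Put $\nu=\min\{1,\|x_0\|/g\}$ and
\[
\alpha_s=\begin{cases}\nu,&-L\leq s<0,\\ \|\xi_s\|/g,&s\geq0,\end{cases}
\qquad \beta_t=\max_{t-L\leq s<t}\alpha_s .
\]
We claim that every copy satisfies
\begin{equation}\label{eq:hom}
\|z_t^i\|\leq r\beta_t,\quad\|v_t^i\|\leq r_u\beta_t,\quad\|p_t^i\|\leq(r-g)\beta_t .
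\end{equation}
A copy on $\Pi^0$ has a history of at most $L$ entries, all in $\beta_tg\B$. Its state, input and prediction are linear in this history, so \eqref{eq:hom} follows by scaling the bounds that hold on $g\B$. A copy on $\Pi$ occurs only if $t<L$ and $\nu=1$, and then $\beta_t=1$. This proves the claim.

The first two bounds pass to the means $x_t$ and $u_t$. From \eqref{eq:virtual}, \eqref{eq:gamma} and \eqref{eq:level},
\begin{align*}
\|\xi_t\|&\leq\Big(\epsilon_Ar+\epsilon_Br_u+\frac{r-g}L\Big)\beta_t+\|w_t\|\\
&\leq(g-w_{\max})\beta_t+\|w_t\| .
\end{align*}
Fix $t$ and let $\omega=\max_{s<t}\|w_s\|/w_{\max}$, with $\omega=0$ if $t=0$. Then $\alpha_s\leq q\beta_s+(1-q)\omega$ for $0\leq s<t$.

The bound $\alpha_s\leq\nu q^{\lfloor s/L\rfloor+1}+\omega$ holds for $-L\leq s<0$, with the convention $q^0=1$. If it holds before time $s$, then $\beta_s\leq\nu q^{\lfloor s/L\rfloor}+\omega$, and so it holds at $s$ when $s<t$. Hence
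\[
\|x_t\|\leq r\beta_t\leq r\nu q^{\lfloor t/L\rfloor}+r\omega,
\]
which gives \eqref{eq:iss}.

\subsection{Proof of Parts (i) and (ii) of Theorem~\ref{thm:exact}}
We split the margin of each copy into two parts. A fixed part $\eta$ is pooled and used to restart the oldest weight. With the rest, each copy restarts a fraction of its own weight. Define
\begin{gather*}
R=r-\rho,\qquad \eta=\frac{\delta\rho}{1+\delta},\qquad\theta=(1+\delta)^{-(1+\delta)},\\
f=\frac{\eta}{\theta R^{1+\delta}},\qquad a_k=f\sum_{j=0}^{k-1}\theta^{-j},\\
\sigma(z)=\max\{\|z\|-\rho,\;\eta\}.
\end{gather*}
Then $a_1=f$ and $\theta(a_{k+1}-f)=a_k$. We need three inequalities:
\begin{subequations}
\begin{align}
\eta+\delta\sigma(z)&\leq\delta\max\{\|z\|,\rho\},\label{eq:i1}\\
s-\delta s'&\leq\theta s^{1+\delta}(s')^{-\delta}\quad\text{for } s,s'>0,\label{eq:i2}\\
\eta^{-\delta}&\leq a_L.\label{eq:i3}
\end{align}
\end{subequations}
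Inequality \eqref{eq:i1} follows from $(1+\delta)\eta=\delta\rho$ by checking both values of $\sigma(z)$. Inequality \eqref{eq:i2} holds because $(1-\delta y)y^\delta$ has maximum $\theta$ over $y>0$, attained at $y=1/(1+\delta)$.

For \eqref{eq:i3}, taking $s=s'=1$ in \eqref{eq:i2} gives $1-\theta\leq\delta$. Raising \eqref{eq:log} to the power $1+\delta$ gives
\[
\theta^{-L}-1\geq(c_\delta R/\rho)^{1+\delta}=\delta(R/\eta)^{1+\delta}.
\]
Therefore $a_L=\eta R^{-1-\delta}(\theta^{-L}-1)/(1-\theta)\geq\eta^{-\delta}$.

Call a family $(\lambda_i,z_i)_{i=1}^L$ \emph{balanced} if $\lambda_i\geq0$, $\sum_i\lambda_i=1$, and
\begin{equation}\label{eq:bal}
P_k:=\sum_{i\leq k}\lambda_i\,\sigma(z_i)^{-\delta}\leq a_k,\qquad k=1,\dots,L .
\end{equation}
The index $i$ is the number of steps within which the weight $\lambda_i$ must be restarted. The mean of the family is $\sum_i\lambda_iz_i$. Entries of weight zero are ignored in all conditions below. By \eqref{eq:i3}, condition \eqref{eq:bal} always holds for $k=L$. In particular, a single point with index $L$ and weight one is balanced.

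\begin{lemma}\label{lem:step}
Let $\Ss_1,\dots,\Ss_L\subseteq\X$ be convex, with $\rho\B\subseteq\Pre_\delta(\Ss_i)$. Let $x$ be the mean of a balanced family with $z_i\in\Pre_\delta(\Ss_i)$. Then $x\in\X$, and there is $u\in\U$ such that every successor $x^+$ of $(x,u)$ under \eqref{eq:plant} is the mean of a balanced family with $z^+_{i-1}\in\Ss_i$ for $i=2,\dots,L$, and $z_L^+\in\rho\B$.
\end{lemma}
\begin{proof}
Write $\sigma_i=\sigma(z_i)$.

\noindent\textbf{Step 1: (Input)} If $\|z_i\|\geq\rho$, let $v_i$ be an input satisfying \eqref{eq:pre} for $z_i$ and $\Ss_i$. Otherwise $z_i$ is a convex combination of two points of norm $\rho$. Both lie in $\Pre_\delta(\Ss_i)$, and we let $v_i$ be the same combination of their inputs. In either case, the ball of radius $\delta\max\{\|z_i\|,\rho\}$ about any successor of $(z_i,v_i)$ lies in $\Ss_i$.

Set $u=\sum_i\lambda_iv_i$. By convexity, $x\in\X$ and $u\in\U$. Fix $(\Delta_A,\Delta_B,w)$, and let $y_i$ be the corresponding successor of $(z_i,v_i)$. Then $x^+=\sum_i\lambda_iy_i$. By \eqref{eq:i1} and $\Ss_i\subseteq r\B$,
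\begin{equation}\label{eq:slack}
y_i+(\eta+\delta\sigma_i)\B\subseteq\Ss_i,\qquad\|y_i\|\leq r-\eta-\delta\sigma_i .
\end{equation}

\noindent\textbf{Step 2: (Pooled margin)} Choose $\mu_i\in[0,\lambda_i]$ greedily, in the order $i=1,2,\dots$, so that
\begin{equation}\label{eq:greedy}
\sum_{i\leq k}\mu_i\sigma_i^{-\delta}=\min\{P_k,f\}\quad\text{for all }k .
\end{equation}
Since $P_1\leq f$, we have $\mu_1=\lambda_1$. Let $\mu=\sum_i\mu_i$. By \eqref{eq:slack}, by \eqref{eq:i2} with $s=R$, and by \eqref{eq:greedy},
\begin{align*}
\Big\|\sum_i\mu_iy_i\Big\|&\leq\mu(\rho-\eta)+\sum_i\mu_i(R-\delta\sigma_i)\\
&\leq\mu(\rho-\eta)+\theta R^{1+\delta}f=\mu\rho+(1-\mu)\eta .
\end{align*}
Hence $\sum_i\mu_iy_i=\mu b+(1-\mu)e$ for some $b\in\rho\B$ and $e\in\eta\B$. With $y_i'=y_i+e$, we obtain
\begin{equation}\label{eq:pooled}
x^+=\mu b+\sum_{i\geq2}(\lambda_i-\mu_i)y_i',\qquad y_i'+\delta\sigma_i\B\subseteq\Ss_i .
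\end{equation}

\noindent\textbf{Step 3: (Own margin)} For each $i\geq2$, we find $z_{i-1}^+\in\Ss_i$, $b_i\in\rho\B$ and $\tau_i\in[0,1]$ such that
\begin{subequations}\label{eq:split}
\begin{align}
y_i'&=\tau_iz_{i-1}^++(1-\tau_i)b_i,\label{eq:s1}\\
\tau_i\,\sigma(z_{i-1}^+)^{-\delta}&\leq\theta\sigma_i^{-\delta}.\label{eq:s2}
\end{align}
\end{subequations}
If $\|y_i'\|\leq\rho$, take $\tau_i=0$ and $z^+_{i-1}=b_i=y_i'$. Otherwise let $n=y_i'/\|y_i'\|$ and $s=\|y_i'\|-\rho+\delta\sigma_i$, and take
\[
z_{i-1}^+=(\rho+s)n,\qquad b_i=\rho n,\qquad\tau_i=1-\delta\sigma_i/s .
\]
Then $z^+_{i-1}=y_i'+\delta\sigma_in$, which lies in $\Ss_i$ by \eqref{eq:pooled}. Equation \eqref{eq:s1} holds because $\rho+\tau_is=\|y_i'\|$. Since $\sigma(z_{i-1}^+)\geq s$, the left side of \eqref{eq:s2} is at most $(s-\delta\sigma_i)s^{-1-\delta}$. So \eqref{eq:s2} follows from \eqref{eq:i2}.

\noindent\textbf{Step 4: (Balance)} Put $\lambda_{i-1}^+=\tau_i(\lambda_i-\mu_i)$ for $i\geq2$. In \eqref{eq:pooled} and \eqref{eq:s1}, all the remaining weight sits on the points $b$ and $b_i$ of $\rho\B$. Merge it into one entry $(\lambda_L^+,z_L^+)$ at their weighted mean. The new family has mean $x^+$. For $k<L$, \eqref{eq:s2} and \eqref{eq:greedy} give
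\[
P_k^+\leq\theta\max\{P_{k+1}-f,\,0\}\leq\theta(a_{k+1}-f)=a_k .
\]
The condition for $k=L$ is automatic, so the family is balanced.
\end{proof}

\noindent\textbf{Part (i).} Let $\mathcal Z$ be the set of means of balanced families with $z_i\in\Cs_i^\delta(\X)$. Each of these sets contains $\rho\B$, because they decrease with $i$. Lemma~\ref{lem:step} with $\Ss_i=\Cs^\delta_{i-1}(\X)$ gives $\mathcal Z\subseteq\Pre_0(\mathcal Z)$. Single points with index $L$ show that $\Cs^\delta_L(\X)\subseteq\mathcal Z$. Hence $\Cs_L^\delta(\X)\subseteq\Cs_\infty$.
\vspace{3pt}

\noindent\textbf{Part (ii).} Fix $N'\geq L$. To the weight that starts at time $s\in\{0,\dots,N'\}$ we assign, for $s\leq t\leq\min\{s+L,N'\}$, the sets
\[
\mathcal G^s_t=\begin{cases}\Cs^\delta_{L-t}(\X),&s=0,\\
\Cs^\delta_{\min\{s+L,N'\}-t}(\T),&s\geq1.\end{cases}
\]
They are convex subsets of $\X$, and $\mathcal G^s_t=\Pre_\delta(\mathcal G^s_{t+1})$ whenever both are defined. All of them contain $\rho\B$, by hypothesis and because $\Cs^\delta_k(\T)\subseteq\Cs^\delta_k(\X)$.

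Let $\mathcal Z_t$ be the set of means of balanced families in which $\lambda_i=0$ if $t+i<L$, and $z_i\in\mathcal G_t^{t+i-L}$ otherwise. Then $\mathcal Z_0=\Cs_L^\delta(\X)$. For $t<N'$, apply Lemma~\ref{lem:step} with $\Ss_i=\mathcal G^{t+i-L}_{t+1}$. Since $\rho\B\subseteq\mathcal G^{t+1}_{t+1}$, it gives $\mathcal Z_t\subseteq\Pre_0(\mathcal Z_{t+1})$.

At $t=N'$, each starting time $s=N'+i-L$ satisfies $s\geq1$ and $s+L>N'$. So $\mathcal G^s_{N'}=\T$, and $\mathcal Z_{N'}\subseteq\T$ by convexity. Backward induction yields $\Cs^\delta_L(\X)=\mathcal Z_0\subseteq\Cs^0_{N'}(\T)$.

\end{document}
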